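# On the Exact Cost of Mass Preserving Edge Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how well the intensity function of a Poisson process can be estimated by a mass preserving kernel estimator with non-negative weights that do not depend on the data. We consider slowly varying intensity functions whose curvature is small compared with their slope. For these we find the minimax integrated mean squared error in the high intensity limit, including the constant, in every fixed bounded Borel window of positive volume. The constant depends on the volume of the window but not on its shape. We also show that all asymptotically optimal weight functions have the same scaling limit, which is determined by the optimal transport map from the window to a Student distribution with $d+4$ degrees of freedom.

## 1 Introduction

Let $\Phi$ be a Poisson process on $\mathbb R^d$ with intensity function $\lambda$, observed in a window $A$. We only assume that $A$ is a bounded Borel set of volume $|A|>0$. By a *kernel estimator* we mean

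$$\widehat{\lambda(x)}=\sum_{y\in\Phi\cap A}g(x;y),\qquad x\in A,\tag{1}$$

where the measurable weight function $g\ge0$ does not depend on $\Phi$. Following Van Lieshout (2012), we call it *mass preserving* if $\int_A g(x;y)\,dx=1$.

Two choices of $g$ are standard. Both divide the indicator of $\|x-y\|<r$ by the volume of the part of a ball of radius $r$ that lies in $A$. The global edge correction (Diggle 1985; Berman and Diggle 1989) centres this ball at $x$ and is unbiased for constant intensities. The local correction centres it at $y$ and preserves mass. Van Lieshout (2012) showed that neither has uniformly smaller integrated mean squared error. It is natural to ask what the *best* mass preserving correction is, and how its error depends on the edge.

Linear trends are the natural test case. A symmetric kernel reproduces them away from the boundary, so all of their bias is due to the edge. We answer the question asymptotically for weak trends that are nearly linear. One might expect the answer to involve the perimeter, the corners or the number of components of $A$. It involves only $|A|$.

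There is a large literature on boundary correction. Boundary kernels (Jones 1993) and local polynomials remove the bias of a linear trend at the price of negative weights. Their pointwise rates on complicated domains are studied by Bertin et al. (2023) and Bertin and Klutchnikoff (2026). Diffusion smoothing (Botev et al. 2010; Baddeley et al. 2022) with a constant diffusion rate has non-negative weights, preserves mass and is unbiased for constants. The same is true of the Bernstein–Durrmeyer kernel on an interval (Derriennic 1981). Epanechnikov (1969) found the best non-negative kernel in the absence of a boundary. To our knowledge, neither the optimal constant nor the optimal weight function under mass preservation has been identified, even for an interval.

Technically, the closest work is that of Garriz-Molina et al. (2024) on quadratically regularised optimal transport. They treat one fixed pair of marginals with Hölder densities, regular supports and a smooth transport potential. We borrow their idea of using parabolic kernels inside small cubes and a cruder coupling elsewhere. Their theorem does not apply here, since our window is arbitrary and the second marginal varies with the intensity.

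Section 2 sets up the risk. Section 3 contains the results, which we illustrate in Section 4. Their scope is discussed in Section 5, and the proofs are collected in an Appendix.

## 2 The Risk of a Mass Preserving Estimator

Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. Let $\mathcal M$ be the class of mass preserving weight functions in $L^2(A\times A)$; all others have infinite risk in what follows. Call $g\in\mathcal M$ *balanced* if also $\int_Ag(x;y)\,dy=1$, that is, if the estimator is unbiased for constant intensities. The balanced class is denoted by $\mathcal B=\mathcal B(A)$. Null sets are ignored throughout.

For $\lambda=nf$, the integrated mean squared error of Eq. 1 is

$$R(g,f)=n^2\int_A\Big(f(x)-\int_Ag(x;y)f(y)\,dy\Big)^2dx+n\iint_{A^2} g(x;y)^2f(y)\,dx\,dy.\tag{2}$$

For $\tau>0$ and $\kappa\ge0$, let $\mathcal F(\tau,\kappa)$ consist of the differentiable functions $f$ on $\mathbb R^d$ such that

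$$f(0)=1,\qquad\|\nabla f(0)\|\le\tau,\qquad\|\nabla f(x)-\nabla f(y)\|\le\kappa\|x-y\|.$$

We always take $\tau$ and $\kappa$ so small that these functions are at least $1/2$ on $A$. For example, if $f_0\in\mathcal F(1,1)$, the slowly varying function $f_0(\tau x)$ belongs to $\mathcal F(\tau,\tau^2)$.

Let $\bar R(g)$ be the average of Eq. 2 over the linear trends $f(x)=1+\theta\cdot x$, with $\theta$ uniform on the sphere of radius $\tau$. Define the scale

$$h=\big(d/(n\tau^2)\big)^{1/(d+4)}$$

and the rescaled quantities

$$\alpha_g(x)=h^{-2}\Big(1-\int_Ag(x;y)\,dy\Big),\qquad \beta_g(x)=h^{-2}\Big(x-\int_Ay\,g(x;y)\,dy\Big),$$

$$s_g(x)=h^{-2}\int_A\|x-y\|^2g(x;y)\,dy,\qquad k_g(x,z)=h^dg(x;x+hz).$$

Here $k_g$ is a function on $A\times\mathbb R^d$ that vanishes when $x+hz\notin A$. By Eq. 2,

$$\bar R(g)=nh^{-d}J(g),\qquad J(g)=d\tau^{-2}\|\alpha_g\|_2^2+\|\beta_g\|_2^2+\|k_g\|_2^2,\tag{3}$$

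and $\|k_g\|_2^2=h^d\|g\|_2^2$.

For $0\le\epsilon\le1$, let $g^*$ solve the quadratic programme

$$\text{minimise}\quad\|\beta_g\|_2^2+\epsilon^2\|s_g\|_2^2+h^d\|g\|_2^2\quad\text{over }g\in\mathcal B.\tag{4}$$

There is exactly one solution, because $\mathcal B$ is non-empty, closed and convex in $L^2$ and the criterion is continuous and strongly convex.

## 3 Optimal Edge Correction

Define $\sigma>0$ and $\Lambda$ by

$$\sigma^{d+4}|A|=\Big(\frac{d+1}{d+4}\Big)^{d+2}\frac{4\,\Gamma(d/2+2)^3}{\pi^{d/2}\,(d+1)!},\qquad\Lambda=\frac{d+4}{d+2}\,\sigma^2|A|.\tag{5}$$

Thus $\Lambda=\gamma_d|A|^{(d+2)/(d+4)}$, where $\gamma_d$ depends on the dimension only. In particular,

$$\gamma_1=\tfrac53(27\pi/500)^{2/5}\approx0.820,\qquad\gamma_2=\tfrac32(3\pi)^{-1/3}\approx0.710.$$

**Theorem 1** *Let $A$ be a fixed bounded Borel set of positive volume, and let $n\tau^2\to\infty$.*

*(a) If $\tau\to0$ and $\kappa/\tau\to0$, then*

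$$\inf_{g\in\mathcal M}\ \sup_{f\in\mathcal F(\tau,\kappa)}R(g,f)=(1+o(1))\,\gamma_d\,|A|^{\frac{d+2}{d+4}}\;n\Big(\frac{n\tau^2}{d}\Big)^{\frac d{d+4}}.\tag{6}$$

*The balanced weight function $g^*$ with $\epsilon=\sqrt{\kappa/\tau}$ attains this value asymptotically.*

*(b) Whether or not $\tau\to0$, the least average risk $\min_{g\in\mathcal B}\bar R(g)$ of a balanced estimator is also given by the right hand side of Eq. 6.*

So a disc, a square, an archipelago and a Cantor set of the same area are asymptotically equally costly. The shape does affect the optimal weights. To describe them, write $\omega_d$ for the volume of the unit ball and set

$$q(p)=\Big(\frac{d+2}{\omega_d}\Big)^2\Big(\frac{d+1}{d+4}\Big)^{d+2}\big(\sigma^2+\|p\|^2\big)^{-(d+2)},\qquad p\in\mathbb R^d.$$

The formula $\int(\sigma^2+\|p\|^2)^{-a}dp=\pi^{d/2}\sigma^{d-2a}\Gamma(a-d/2)/\Gamma(a)$ and Eq. 5 give

$$\int q=|A|,\qquad\int(\sigma^2+\|p\|^2)\,q(p)\,dp=\frac{2(d+1)}{d+2}\,\sigma^2|A|.\tag{7}$$

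Up to scale, $q/|A|$ is the multivariate Student density with $d+4$ degrees of freedom. By Brenier's theorem (1991), there is a convex function $u_A$ whose gradient maps Lebesgue measure on $A$ to $q(p)\,dp$. Its Hessian $\nabla^2u_A$ exists almost everywhere on $A$. Put

$$k_A(x,z)=\frac12\Big(\frac{d+4}{d+1}\big(\sigma^2+\|\nabla u_A(x)\|^2\big)-z^T\nabla^2u_A(x)\,z\Big)_+.$$

**Theorem 2** *In the setting of either part of Theorem 1, every sequence of weight functions that is asymptotically optimal for that part satisfies*

$$\tau^{-1}\alpha_g\to0,\qquad\beta_g\to\nabla u_A,\qquad k_g\to k_A\qquad\text{in }L^2.$$

In other words, an optimal weight function looks locally like an Epanechnikov kernel on an ellipsoid, whose axes are read off from the transport map. The bias for the trend $n(1+\theta\cdot x)$ is approximately $-nh^2\,\theta\cdot\nabla u_A(x)$. At a uniformly chosen location, the rescaled bias therefore has the same limiting Student law in every window.

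Since $\nabla u_A\ne0$ almost everywhere, an optimal estimator spreads the edge bias over the whole window. Corrections confined to a thin layer do not even reach the optimal order.

**Corollary 1** *Let $n\tau^2\to\infty$. Suppose that the estimators with weights $g\in\mathcal M$ are unbiased for all linear trends outside subsets of $A$ whose volume tends to zero. Then $\bar R(g)/(nh^{-d})\to\infty$. This applies to the local edge correction if $|\partial A|=0$ and its radius tends to zero.*

## 4 Examples

First let $A=(-1/2,1/2)$. Parametrise it by $x=\frac8{3\pi}\int_0^\phi\cos^4t\,dt$ for $|\phi|<\pi/2$. Then $u_A'(x)=\sigma\tan\phi$, and $k_A(x,\cdot)$ is the Epanechnikov density of half-width $\frac35\sigma^{-2}\cos^2\phi$. Hence the limiting bandwidth shrinks as the power $2/5$ of the distance to the nearest end point.

For comparison, the Bernstein–Durrmeyer kernel of degree $m$ on this interval has $h^2\beta_g(x)=2x/(m+2)$. Its non-zero eigenvalues are $\prod_{i=1}^j\frac{m+1-i}{m+1+i}$ for $0\le j\le m$ (Derriennic 1981), so that $\|g\|_2^2\sim\sqrt{\pi m/8}$. Taking $m\sim t/h^2$, its best constant is

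$$\min_{t>0}\Big\{\frac1{3t^2}+\sqrt{\frac{\pi t}8}\Big\}\approx0.911,$$

against the optimal value $0.820$.

Next let $A$ be the unit disc. Matching the radial distributions gives

$$\nabla u_A(x)=\sigma\Big((1-\|x\|^2)^{-1/3}-1\Big)^{1/2}\frac x{\|x\|}.$$

The limiting variance profile $\int k_A(x,z)^2dz$ is proportional to $(1-\|x\|^2)^{-1/3}$. At a small distance $\delta$ from the boundary, the support of $k_A(x,\cdot)$ has a radial axis of order $\delta^{5/12}$ and a tangential axis of order $\delta^{-1/12}$.

Finally, let $A$ consist of two disjoint discs of equal area. By Theorem 1(b), smoothing each disc separately is asymptotically worse than the optimum by a factor of at least $2^{1/3}$. An optimal balanced estimator must therefore exchange some mass between the discs, however far apart they are.

## 5 Discussion

We have found the exact asymptotic cost of mass preserving edge correction for weak, nearly linear trends. That this cost is independent of the shape of the window is due to mass preservation. To see this, drop that requirement but keep $g\ge0$ and $\alpha_g=0$, as for the global correction. Write $\nu=n\tau^2/d$ and $b=h^2\beta_g$, so that $\bar R(g)=n(\nu\|b\|_2^2+\|g\|_2^2)$.

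In the cube $(0,1)^d$, let $g(x;\cdot)$ be uniform on the largest axis-parallel box in $A$ centred at the point of $[1/\nu,1-1/\nu]^d$ nearest to $x$. Then $\bar R(g)=O(n\log^d\nu)$.

In the unit ball, put $\delta=\nu^{-2/(d+5)}$ and let $x$ lie within $\delta$ of the boundary. Either $\|b(x)\|\ge\delta$ or, by Markov's inequality, half the mass of $g(x;\cdot)$ lies in a cap of height $4\delta$. In the latter case $\int g(x;y)^2dy\ge c\,\delta^{-(d+1)/2}$. Hence $\bar R(g)\ge c'n\,\nu^{(d-1)/(d+5)}$, with $c,c'>0$ depending only on $d$. So for $d\ge2$, without mass preservation even the order of the risk depends on the shape.

Our results have several restrictions. They do not cover signed weights, or data dependent weights such as those of tessellation estimators. The window is fixed, and we give no rate for the $o(1)$ term. If the curvature is comparable to the slope and $\tau\to0$, the right hand side of Eq. 6 remains a lower bound, but we do not determine the constant in that case.

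## Appendix: Proofs

Let $U$ be the interior of the convex hull of the support of Lebesgue measure on $A$. Since $|A\setminus U|=0$, we may assume that $A\subset U$. Let $\mathcal U$ be the class of finite convex functions $u$ on $U$ with $\nabla u\in L^2(A)$. Such a function is itself in $L^2(A)$: it has an affine minorant, and $u(x)\le u(x_*)+\nabla u(x)\cdot(x-x_*)$ for any fixed $x_*\in U$. The letter $C$ denotes constants that depend only on $A$ and $d$.

We use three known facts.

**(F1)** The distributional Hessian $D^2u$ of a convex function on $U$ is a Radon measure with positive semi-definite values. If $\nabla^2u$ is the density of its absolutely continuous part, then, for almost every $x$,
$$u(x+z)=u(x)+\nabla u(x)\cdot z+\tfrac12z^T\nabla^2u(x)z+o(\|z\|^2)$$
(Evans and Gariepy 1992, Sections 6.3 and 6.4).

**(F2)** For such $u$ and Borel $\psi\ge0$, we have $\int_U\psi(\nabla u)\det\nabla^2u\le\int_{\mathbb R^d}\psi$ (McCann 1997, Section 4).

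**(F3)** Every measure on $\mathbb R^d$ of mass $|A|$ with finite second moment is the image of Lebesgue measure on $A$ under $\nabla u$ for some $u\in\mathcal U$ (Brenier 1991). If it has a density $q$, then $q(\nabla u)\det\nabla^2u=1$ almost everywhere on $A$ (McCann 1997, Section 4).

### Two variational problems

For a positive semi-definite matrix $H$, put

$$\ell(H)=\Big(\big(\tfrac{d+2}{\omega_d}\big)^2\det H\Big)^{1/(d+2)},\qquad e_H(z)=\tfrac12\big(\ell(H)-z^THz\big)_+.$$

The first lemma is the classical extremal property of the Epanechnikov kernel.

**Lemma 1** *If $H$ is positive definite, then $e_H$ is a probability density. Every probability density $k$ on $\mathbb R^d$ satisfies*

$$\int(z^THz\,k+k^2)\,dz\ge\frac{d+2}{d+4}\,\ell(H)+\int(k-e_H)^2dz,$$

*with equality for $k=e_H$.*

*Proof* Write $\ell=\ell(H)$. A linear change of variables and polar coordinates give

$$\int e_H=1,\qquad\int z^THz\,e_H=\frac{d\,\ell}{d+4},\qquad\int e_H^2=\frac{2\ell}{d+4}.$$

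We may assume that the left hand side is finite. The difference between the two sides is then $\int(z^THz+2e_H)(k-e_H)$. This is non-negative, because $z^THz+2e_H\ge\ell$ with equality on the support of $e_H$. ∎

The shape of $A$ drops out in the next step. It is a transport form of the fact that Student laws maximise a Rényi entropy for a given second moment (see Lutwak et al. 2007).

**Lemma 2** *For $u\in\mathcal U$,*

$$F(u):=\int_A\Big(\frac{d+2}{d+4}\,\ell(\nabla^2u)-\|\nabla u\|^2\Big)dx\le\Lambda.$$

*Equality holds for $u=u_A$. Moreover, for almost every $x\in A$, the matrix $\nabla^2u_A(x)$ is positive definite and $e_{\nabla^2u_A(x)}=k_A(x,\cdot)$.*

*Proof* Given $p$ and $H$, let $W=\sigma^2+\|p\|^2$ and $t=(d+1)\ell(H)/((d+4)W)$. Then $t^{d+2}=q(p)\det H$. Multiply the inequality $(d+2)t\le d+1+t^{d+2}$ by $W/(d+1)$ to obtain

$$\frac{d+2}{d+4}\,\ell(H)-\|p\|^2\le\sigma^2+\frac{W\,q(p)\det H}{d+1},$$

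with equality when $t=1$. Put $p=\nabla u$ and $H=\nabla^2u$, and integrate over $A$. By (F2) and Eq. 7,

$$F(u)\le\sigma^2|A|\Big(1+\frac2{d+2}\Big)=\Lambda.$$

For $u=u_A$, (F3) shows that $t=1$ almost everywhere and that $\nabla u_A$ has image measure $q(p)\,dp$. This gives the remaining claims. ∎

### The lower bound

**Lemma 3** *Let $h\to0$ along a sequence, and let $g\in\mathcal M$ vary with $h$. Assume that $\tau\to0$ or that every $g$ is balanced. Then $\liminf J(g)\ge\Lambda$. If $J(g)\to\Lambda$, the three limits of Theorem 2 hold.*

*Proof* Pass to a subsequence along which $J(g)$ has a finite limit. Under either assumption, $\alpha_g\to0$. Along a further subsequence, $\beta_g$ and $k_g$ converge weakly in $L^2$, to $\beta$ and $k\ge0$ say.

Fix $u\in\mathcal U$ and put $u^\sharp(x)=u(x)-x\cdot\nabla u(x)$, which lies in $L^2(A)$. Mass preservation gives $\iint g(x;y)u(y)\,dx\,dy=\int_Au$. Therefore

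$$\iint g(x;y)\{u(y)-u(x)-\nabla u(x)\cdot(y-x)\}\,dx\,dy=h^2\langle u^\sharp,\alpha_g\rangle+h^2\langle\nabla u,\beta_g\rangle.$$

Let $P_h(x,z)=2h^{-2}\{u(x+hz)-u(x)-h\nabla u(x)\cdot z\}$ when $x+hz\in U$, and $P_h(x,z)=0$ otherwise. Then $P_h\ge0$ and

$$\iint P_hk_g\,dx\,dz=2\langle u^\sharp,\alpha_g\rangle+2\langle\nabla u,\beta_g\rangle\longrightarrow2\langle\nabla u,\beta\rangle.\tag{8}$$

The choice $u(x)=\|x\|^2/2$ shows that $\iint\|z\|^2k_g$ is bounded. Hence, for Borel $E\subset A$,

$$\int_E\int_{\|z\|\le L}k_g\,dz\,dx=|E|-h^2\int_E\alpha_g+O(L^{-2}),$$

uniformly along the subsequence. Letting $h\to0$ and then $L\to\infty$, we see that $k(x,\cdot)$ is a probability density for almost every $x$.

Return to a general $u$. By (F1) and dominated convergence, $\min(P_h,L)1\{\|z\|\le L\}$ converges in $L^2$ to $\min(z^T\nabla^2u(x)z,L)1\{\|z\|\le L\}$. Combining this with Eq. 8 and letting $L\to\infty$ yields

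$$\iint z^T\nabla^2u(x)z\,k(x,z)\,dx\,dz\le2\langle\nabla u,\beta\rangle.\tag{9}$$

Now take $u=u_A$. By weak lower semicontinuity, Eq. 9 and Lemmas 1 and 2,

$$\begin{aligned}\lim J(g)&\ge\|\beta\|_2^2+\|k\|_2^2\\
&\ge\|\beta-\nabla u_A\|_2^2-\|\nabla u_A\|_2^2+\iint\big(z^T\nabla^2u_A\,z\,k+k^2\big)\\
&\ge\Lambda+\|\beta-\nabla u_A\|_2^2+\|k-k_A\|_2^2.\end{aligned}$$

This proves the first claim. If $J(g)\to\Lambda$, equality holds throughout, so $\beta=\nabla u_A$ and $k=k_A$. Equality in the first line forces $\tau^{-1}\|\alpha_g\|_2\to0$ and convergence of the norms of $\beta_g$ and $k_g$. The weak convergence is therefore strong. Since the limits do not depend on the subsequence, the whole sequence converges. ∎

*Proof of Corollary 1* Suppose that $J(g)$ is bounded along a subsequence. As $\tau$ is bounded, $\alpha_g$ and $\beta_g$ are then bounded in $L^2$. They vanish outside sets whose volume tends to zero, so they converge weakly to zero. The argument leading to Eq. 9 needs only weak convergence of $\alpha_g$ to zero. With $u(x)=\|x\|^2/2$ it gives $\iint\|z\|^2k=0$, which is impossible because $k(x,\cdot)$ is a probability density.

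The local correction with radius $r$ is unbiased for linear trends at points further than $2r$ from the complement of $A$. This gives the last assertion. ∎

### The upper bound

We first construct a crude weight function, which will be used on small leftover sets. The change of variables in the proof is due to Minty (1962). It has been used in regularised transport by Carlier et al. (2023) and Eckstein and Nutz (2024). For a vector field $v$ and a function $w\ge0$, both in $L^2(A)$, write

$$c_{v,w}(x,y)=v(x)\cdot(x-y)+w(x)\|x-y\|^2.$$

**Lemma 4** *Let $r:A\to[0,1]$ be measurable and $0<\delta\le1$. There is a function $g\ge0$ on $A\times A$, both of whose marginals equal $r$, such that*

$$\|g\|_2^2\le C\delta^{-d},\qquad\iint c_{v,w}\,g\le C\delta^2(\|v\|_2+\|w\|_2)\Big(\int r\Big)^{1/2}.$$

*Proof* Let $\mu=r\,dx$, $m=\mu(A)$ and $\rho=\|v\|+w$. To a finite partition of $A$ associate

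$$g(x;y)=\sum_S\frac{r(x)r(y)\,1\{x,y\in S\}}{\mu(S)},$$

the sum being over the cells with $\mu(S)>0$. Both marginals equal $r$, and $\|g\|_2^2$ is at most the number of cells. If $m=0$ or $\rho=0$, a single cell will do. Otherwise, by homogeneity, we may assume that $\|\rho\|_2^2=m$. We must then bound the cost by $C\delta^2m$.

Let $j_0$ be the largest integer with $2^{j_0}\delta\le1$. Put $E_0=\{\rho\le1\}$ and $E_j=\{8^{j-1}<\rho\le8^j\}$ for $1\le j\le j_0$. Then $\mu(E_j)\le64^{1-j}m$. On $E_j$, set $t=8^j$ and $\xi(x)=3x+v(x)/t$, so that $\|\xi\|\le C$. Partition $E_j$ according to the cube, in a grid of side $2^j\delta$, that contains $\xi(x)$. Use $\{\rho>8^{j_0}\}$ as one further cell. In total there are at most $C\delta^{-d}$ cells.

For a cell $S\subset E_j$, let $X$ and $Y$ be independent with law $\mu|_S/\mu(S)$. Write $\Delta x=X-Y$ and $\Delta v=v(X)-v(Y)$. By symmetry and the inequality $a\cdot b\le\|a+b\|^2/4$,

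$$\mathbb E\,c_{v,w}(X,Y)\le\frac t2\,\mathbb E\big[(\Delta v/t+2\Delta x)\cdot\Delta x\big]\le\frac t8\,\mathbb E\|\xi(X)-\xi(Y)\|^2\le d\,32^j\delta^2.$$

Together these cells contribute at most $\sum_jd\,32^j64^{1-j}\delta^2m\le C\delta^2m$. The last cell contributes at most

$$C\int_{\rho>8^{j_0}}\rho\,d\mu\le C\,8^{-j_0}m\le4C\delta^2m.\qquad∎$$

**Lemma 5** *Let $J^*$ be the minimum in Eq. 4. If $h\to0$ and $\epsilon\to0$, where $\epsilon=0$ is allowed, then $\limsup J^*\le\Lambda$.*

*Proof* We work along a sequence that realises the limit superior, and pass to subsequences freely.

*Step 1: linearisation.* Put $v=\beta_{g^*}$ and $w=\epsilon^2s_{g^*}$, and define

$$T(v,w;g)=2h^{-2}\iint c_{v,w}\,g+h^d\|g\|_2^2.$$

The map $g\mapsto(\beta_g,\epsilon s_g,h^{d/2}g)$ is affine, and $g^*$ gives the point of least norm in the image of $\mathcal B$. Hence, for all $g\in\mathcal B$,

$$J^*\le\langle v,\beta_g\rangle+\langle w,s_g\rangle+h^d\langle g^*,g\rangle.$$

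Double this inequality, and use $2\langle g^*,g\rangle\le\|g^*\|_2^2+\|g\|_2^2$ and $h^d\|g^*\|_2^2\le J^*-\|v\|_2^2$. We obtain

$$J^*\le T(v,w;g)-\|v\|_2^2,\qquad g\in\mathcal B.\tag{10}$$

Now $\|v\|_2^2\le J^*$ and $\|w\|_2^2\le\epsilon^2J^*$. Lemma 4 with $r=1$ and $\delta=h$ thus gives $J^*\le C(1+\sqrt{J^*})$. Consequently $J^*\le C$, $\|v\|_2\le C$ and $\|w\|_2\le C\epsilon$.

*Step 2: removal of $w$.* Let $A_h=\{x\in A:w(x)\le\sqrt\epsilon\}$, so that $|A\setminus A_h|\le C\epsilon$. In Eq. 10 take $g=g'+g''$, where $g'\in\mathcal B(A_h)$ and $g''$ comes from Lemma 4 with $r=1_{A\setminus A_h}$ and $\delta=Lh$. The two parts have disjoint supports, so their values of $T$ add. Moreover,

$$T(v,w;g'')\le C(L^2\sqrt\epsilon+L^{-d}),$$

and the bound tends to zero if $L\to\infty$ sufficiently slowly.

Since the marginals of $g'$ agree, $\iint\|x-y\|^2g'=2\iint x\cdot(x-y)\,g'$. Hence $T(v,w;g')\le T(\tilde v,0;g')$ for $\tilde v(x)=v(x)+2\sqrt\epsilon\,x$. It follows that

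$$J^*\le\inf_{g\in\mathcal B(A_h)}T(\tilde v,0;g)-\int_{A_h}\|\tilde v\|^2+o(1).\tag{11}$$

*Step 3: rearrangement.* By (F3) for the window $A_h$, there is a convex function $u_h$ whose gradient has the same distribution on $A_h$ as $\tilde v$. We claim that Eq. 11 remains true with $\nabla u_h$ in place of $\tilde v$.

Choose $X$ and $X'$, each uniform on $A_h$, such that $\tilde v(X)=\nabla u_h(X')$. Given $g'\in\mathcal B(A_h)$, put $g(x;y)=\mathbb E[g'(X';y)\mid X=x]$. Then $g\in\mathcal B(A_h)$, Jensen's inequality gives $\|g\|_2\le\|g'\|_2$, and

$$\iint\tilde v(x)\cdot y\,g=\iint\nabla u_h(x)\cdot y\,g'.$$

By convexity,

$$\mathbb E[\tilde v(X)\cdot X]-\mathbb E[\nabla u_h(X')\cdot X']=\mathbb E[\nabla u_h(X')\cdot(X-X')]\le\mathbb E[u_h(X)-u_h(X')]=0.$$

Thus $T(\tilde v,0;g)\le T(\nabla u_h,0;g')$, which proves the claim.

*Step 4: compactness.* The integral $\int_A(e\cdot(y-x))_+dy$ is a continuous, strictly positive function of $x\in U$ and the unit vector $e$. Replacing $A$ by $A_h$ changes it by $o(1)$, uniformly. So any given compact subset of $U$ eventually lies in the interior of the convex hull of the support of Lebesgue measure on $A_h$, where $u_h$ is finite.

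Let $p=\|p\|e$ be a subgradient of $u_h$ at a point $x$ of this compact set. Monotonicity of the subdifferential gives

$$\|p\|\int_{A_h}(e\cdot(y-x))_+\,dy\le C\int_{A_h}\|\nabla u_h\|\le C.$$

Hence the $u_h$ are locally uniformly Lipschitz. After subtracting constants, a subsequence converges locally uniformly on $U$ to a convex function $u$. The gradients then converge almost everywhere and the measures $D^2u_h$ converge vaguely to $D^2u$. We may also assume that $1_{A_h}\to1_A$ almost everywhere. By Fatou's lemma, $u\in\mathcal U$ and

$$\|\nabla u\|_2^2\le\liminf\int_{A_h}\|\nabla u_h\|^2.\tag{12}$$

*Step 5: parabolic kernels on cubes.* Fix $0<\eta<1$. For a closed cube $Q\subset U$ of side $a$, define the positive definite matrix $H_Q=D^2u(Q)/|Q|+aI$. By Lemma 2, $\int_A\ell(\nabla^2u)\le C$. For almost every $x\in A$, as a cube $Q$ centred at $x$ shrinks,

$$H_Q\to\nabla^2u(x),\qquad\frac1{|Q|}\int_{A\cap Q}\big(\ell(\nabla^2u)+\eta\big)\to\ell(\nabla^2u(x))+\eta.$$

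Vitali's covering theorem therefore provides finitely many disjoint closed cubes $Q\subset U$ such that

$$\Big|A\setminus\bigcup Q\Big|<\eta,\qquad\sum_Q|Q|\,\ell(H_Q)\le\int_A\ell(\nabla^2u)+\eta|A|.\tag{13}$$

Define the symmetric function

$$g_1(x;y)=\sum_Qh^{-d}e_{H_Q}\Big(\frac{x-y}h\Big)1\{x,y\in A_h\cap Q\}.$$

Its marginals can be written as $1_{A_h}-r_h$ with $0\le r_h\le1_{A_h}$. By continuity of translations in $L^1$, and since $|A\setminus A_h|\to0$, we have $\int r_h\to|A\setminus\bigcup Q|<\eta$. Also,

$$h^d\|g_1\|_2^2\le\sum_Q|Q|\int e_{H_Q}^2\le C.\tag{14}$$

For each $Q$, take a closed cube $Q'\subset U$ whose interior contains $Q$. By symmetry of $g_1$ and monotonicity of $\nabla u_h$, for small $h$,

$$\begin{aligned}2\iint\nabla u_h(x)\cdot(x-y)\,g_1&=\iint(\nabla u_h(x)-\nabla u_h(y))\cdot(x-y)\,g_1\\
&\le\sum_Q\int e_{H_Q}(z)\int_Qhz\cdot\big(\nabla u_h(y+hz)-\nabla u_h(y)\big)\,dy\,dz\\
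&\le h^2\sum_Q\int e_{H_Q}(z)\,z^TD^2u_h(Q')z\,dz.\end{aligned}$$

For the last step, note that for smooth convex $u_h$ the inner integral equals $h^2\int_0^1z^TD^2u_h(Q+thz)z\,dt$. The general case follows by mollification.

Let $h\to0$, using vague convergence and compactness of $Q'$, and then let $Q'$ decrease to $Q$. Since $D^2u(Q)\le|Q|H_Q$, Eq. 14 and Lemma 1 yield

$$\limsup T(\nabla u_h,0;g_1)\le\frac{d+2}{d+4}\sum_Q|Q|\,\ell(H_Q).\tag{15}$$

*Step 6: completion.* Apply Lemma 4 to the field $1_{A_h}\nabla u_h$, with $w=0$, $r=r_h$ and $\delta=h\eta^{-1/8}$. For small $h$, the resulting function $g_2$ satisfies

$$h^d\|g_2\|_2^2\le C\eta^{d/8},\qquad h^{-2}\iint\nabla u_h(x)\cdot(x-y)\,g_2\le C\eta^{1/4}.$$

Now $g_1+g_2\in\mathcal B(A_h)$. By Eq. 14, the cross term $2h^d\langle g_1,g_2\rangle$ is at most $C\eta^{d/16}$. Insert $g_1+g_2$ in the form of Eq. 11 obtained in Step 3, and use Eqs. 12, 13 and 15. Letting $h\to0$ and then $\eta\to0$, we find $\limsup J^*\le F(u)$. By Lemma 2, this is at most $\Lambda$. ∎

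### Proof of Theorems 1 and 2

The right hand side of Eq. 6 equals $(\Lambda+o(1))nh^{-d}$. Part (b) of Theorem 1 follows from Eq. 3, Lemma 3 and Lemma 5 with $\epsilon=0$. The lower bound in part (a) follows from Lemma 3, because $\sup_fR(g,f)\ge\bar R(g)$.

For the upper bound in part (a), take $g=g^*$ with $\epsilon^2=\kappa/\tau$. By Lemmas 3 and 5, $J(g)\to\Lambda$, $\beta_g\to\nabla u_A$ and $\epsilon\|s_g\|_2\le C$. For $f\in\mathcal F(\tau,\kappa)$, Taylor's formula gives

$$\Big|f(x)-\int_Ag(x;y)f(y)\,dy-h^2\nabla f(0)\cdot\beta_g(x)\Big|\le\kappa h^2\Big(\|x\|\,\|\beta_g(x)\|+\tfrac12s_g(x)\Big).$$

The $L^2$ norm of the right hand side is at most $C\epsilon\tau h^2=o(\tau h^2)$. Since $q$ is spherically symmetric,

$$\int_A\beta_g\beta_g^T\,dx\longrightarrow\int pp^Tq(p)\,dp=\frac1d\,\|\nabla u_A\|_2^2\,I.$$

Moreover, $f\to1$ uniformly on $A$ and over $\mathcal F(\tau,\kappa)$. As $n^2\tau^2h^4/d=nh^{-d}$, Eq. 2 now gives

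$$\sup_f\frac{R(g,f)}{nh^{-d}}\le\|\beta_g\|_2^2+\|k_g\|_2^2+o(1)=\Lambda+o(1).$$

This proves Theorem 1. Any sequence that is asymptotically optimal in either part has $\limsup J(g)\le\Lambda$, so Theorem 2 follows from Lemma 3. ∎
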